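\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\Aorth}[1]{\mathcal{A}_{#1}^{\mathrm{orth}}}
\DeclareMathOperator{\odef}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{The Worst-Case Spectral-Norm Cost of Orthogonalizing Three
Group-and-Shuffle Factors Is Doubly Logarithmic in Their Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
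This paper concerns Group-and-Shuffle matrices with real square blocks, that is, products of block-diagonal factors separated by fixed permutations. Aliev and Rakhuba proved that an orthogonal product of three such factors can be rewritten with orthogonal blocks. We determine how much of this survives when the product $A$ is only nearly orthogonal. Suppose that $\|A-A^{-\top}\|_2\le\delta\le1$ and that the factors have condition number at most $K\ge3$. Then the worst-case spectral distance from $A$ to the products of the same shape with orthogonal blocks is of order $\min\{1,\delta\log\log K\}$. The upper bound holds for all permutations and block sizes. The matching example uses the perfect shuffle and its inverse, with sufficiently large blocks. In particular, some $N\times N$ products have all singular values equal to $1+O(1/\log\log N)$ and still remain at a constant distance. No such loss occurs in the Frobenius norm, or for two factors. The example comes from large families of exactly commuting, nearly symmetric matrices that are far from every commuting symmetric family.
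\end{abstract}

\section{Introduction}
Products of a few block-diagonal matrices and permutations are cheap to store and to apply, and they can still be dense. Monarch matrices \cite{Dao22} are a well-known instance. The Group-and-Shuffle ($\GS$) class of Gorbunov et al.\ \cite{GS} extends them and was designed to parametrize orthogonal matrices in the fine-tuning of neural networks. We use the notation of Aliev and Rakhuba \cite{AR}. All blocks in this paper are real and square.

\begin{definition}
Fix $N\times N$ permutation matrices $P_1,\dots,P_{m-1}$ and block sizes $b_1,\dots,b_m$ with $N=b_ik_i$. The class $\mathcal A_m$ consists of the products
\[
A=B_mP_{m-1}B_{m-1}\cdots P_1B_1
\]
in which $B_i$ is block diagonal with $k_i$ blocks of order $b_i$. The subclass $\Aorth m$ consists of the products in which every block is orthogonal.
\end{definition}

Whether orthogonal blocks lose any orthogonal matrices depends on $m$. The equality $\mathcal A_m\cap\mathrm O(N)=\Aorth m$ was proved for $m=2$ in \cite[Theorem~1]{GS}, where larger $m$ was left open. Aliev and Rakhuba proved it for $m=3$ and disproved it for $m=4$ \cite[Appendices A and C]{AR}. Their theorem therefore cannot be improved in the number of factors.

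We study a different improvement. A product obtained by a numerical fit, or by training with an orthogonality penalty, is only approximately orthogonal. One would like to conclude that it is close to $\Aorth3$. Let $\|\cdot\|$ be the spectral norm, and let $\dist$ and $\dist_F$ be the distances in the spectral and Frobenius norms. For invertible matrices and $K\ge1$ put
\[
\odef(A)=\|A-A^{-\top}\|,\qquad \kappa(B)=\|B\|\,\|B^{-1}\|,\qquad \ell(K)=1+\ln(1+\ln K).
\]
The orthogonality defect satisfies $\odef(A)\le\delta$ exactly when the singular values of $A$ lie in $[1/s,s]$, where $s\ge1$ and $s-1/s=\delta$. We show that a small defect alone does not force $\dist(A,\Aorth3)$ to be small, and we find the exact order of the loss in terms of the conditioning of the factors.

\paragraph{1.1. Contributions}
\begin{enumerate}
\item For all permutations and block sizes, we prove that
\[
\dist(A,\Aorth3)\le 23\,\ell(K)\odef(A)
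\]
whenever $A\in\mathcal A_3$ is invertible and its outer factors have condition number at most $K$ (Theorem~\ref{thm:upper}).
\item Our main result is a matching example. For all $K\ge1$ and $0<\delta\le1$, the perfect shuffle decomposition with sufficiently large blocks contains a matrix of defect at most $\delta$, with factors of condition number at most $K$, at distance at least $c\min\{1,\delta\,\ell(K)\}$ from $\Aorth3$. Here $c>0$ is an absolute constant (Theorem~\ref{thm:lower}). So the three-factor theorem has no dimension-free approximate version in the spectral norm.
\item We construct simultaneously diagonalizable families of bounded matrices that are arbitrarily close to symmetric, yet stay at a fixed distance from all commuting symmetric families. The number of matrices grows as the asymmetry decreases (Corollary~\ref{cor:commuting}).
\item For comparison, we record that the loss is bounded by an absolute constant in the Frobenius norm, and also in the spectral norm when $m=2$ and $\odef(A)\le1$.
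\end{enumerate}
For $m=4$ there is no general bound proportional to the defect, because the example of \cite{AR} has defect zero and lies outside the compact set $\Aorth4$.

\paragraph{1.2. Structure of the paper}
Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:commuting} builds the commuting family, and Section~\ref{sec:lower} places it inside a $\GS$ matrix. The appendices supply a standard probabilistic lemma and the two-factor bound.

\paragraph{Related Work}
The closest result is the exact theorem of \cite{AR}. Our upper bounds begin with its reduction to block triangular form. The loss of a factor $\log N$ in passing from a nearly Hermitian triangular matrix to its diagonal goes back to Kahan \cite{Kahan73,Kahan75}. Both Theorem~\ref{thm:upper}(b) and the harmonic coefficients in Section~\ref{subsec:symmetric} follow his ideas. In the Frobenius norm, Chirvasitu \cite{Chirvasitu} approximates commuting families by commuting normal ones through simultaneous triangularization. A sharp double logarithm also occurs in the work of Aleksandrov and Peller \cite{AP} on the operator modulus of continuity of $|x|$.

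Voiculescu \cite{Voiculescu} and Davidson \cite{Davidson} found almost commuting Hermitian tuples that are far from commuting Hermitian ones. Their examples do not suffice here, since our embedding into $\mathcal A_3$ needs matrices that commute exactly and are diagonalizable. We use instead the vectors that Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck} attach to unsatisfiable parity systems. We arrange these vectors in levels, as in the classical counterexamples to the multivariable von Neumann inequality \cite{Varopoulos,CD}. A related passage from semidefinite hierarchies to almost commuting operators is due to Coudron and Vidick \cite{CV}.

\section{Upper Bounds for Arbitrary Permutations}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $A=B_3P_2B_2P_1B_1\in\mathcal A_3$ be invertible, and let $\kappa(B_1),\kappa(B_3)\le K$. Then
\begin{enumerate}
\item[(a)] $\dist_F(A,\Aorth3)\le\|A-A^{-\top}\|_F$;
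\item[(b)] $\dist(A,\Aorth3)\le(1+\lceil\log_2k_2\rceil)\odef(A)$;
\item[(c)] $\dist(A,\Aorth3)\le\bigl(23+8\ln(1+\ln K)\bigr)\odef(A)$.
\end{enumerate}
\end{theorem}

\subsection{Reduction to Block Triangular Form}
We first absorb the permutations:
\[
P_2^\top AP_1^\top=C_3C_2C_1,\qquad C_3=P_2^\top B_3P_2,\quad C_2=B_2,\quad C_1=P_1B_1P_1^\top .
\]
Each $C_i$ belongs to the algebra $\mathcal C_i$ of matrices that are block diagonal with respect to some partition $\pi_i$ of the coordinates. The parts of $\pi_2$ are consecutive intervals.

Following \cite[Appendix~A]{AR}, apply the QR factorization to each block of $C_3$ and the RQ factorization to each block of $C_1$, keeping the coordinates in their natural order. This gives $C_3=U_3R_3$ and $C_1=R_1U_1$, where $U_i\in\mathcal C_i$ is orthogonal and $R_i\in\mathcal C_i$ is upper triangular. The matrix
\[
M=R_3C_2R_1
\]
is block upper triangular with respect to $\pi_2$ and has the same singular values as $A$. It suffices to approximate $M$ by a product $O_3O_2O_1$ with orthogonal $O_i\in\mathcal C_i$.

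Let $\mathcal P$ set to zero all entries outside the diagonal blocks of $\pi_2$. This map increases neither norm and sends each $\mathcal C_i$ into itself. On block upper triangular matrices it respects products and inverses. Put
\[
M_0=\mathcal P(M),\qquad \Delta=M-M^{-\top},
\]
and let $O_2\in\mathcal C_2$ be the orthogonal polar factor of $M_0$. Since $M^{-\top}$ is block lower triangular, the strictly upper block part of $\Delta$ is $M-M_0$, and $\mathcal P(\Delta)=M_0-M_0^{-\top}$. Also $|\sigma-1|\le|\sigma-1/\sigma|$ for every $\sigma>0$. Hence
\begin{equation}\label{eq:diagonal}
\|M_0-O_2\|\le\odef(M_0)\le\odef(A),\qquad \|M_0-O_2\|_F\le\|\mathcal P(\Delta)\|_F .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) and (b)]
The matrices $M-M_0$ and $M_0-O_2$ have disjoint supports. Therefore
\[
\|M-O_2\|_F^2\le\|M-M_0\|_F^2+\|\mathcal P(\Delta)\|_F^2\le\|\Delta\|_F^2,
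\]
which is (a). For (b), halve the list of $k_2$ blocks recursively. This writes the strictly upper block part of $\Delta$ as a sum of $\lceil\log_2k_2\rceil$ matrices. Each of them consists of submatrices of $\Delta$ in disjoint rows and disjoint columns, so its norm is at most $\|\Delta\|=\odef(A)$. Adding \eqref{eq:diagonal} gives (b).
\end{proof}

\subsection{Dependence on the Condition Number}
For (c) we also adjust the outer factors. We join $M_0$ to a rotated copy of $M$ by an analytic path and bound the length of this path.

\begin{lemma}\label{lem:path}
Let $H_1,H_3$ be real symmetric matrices of norm at most $h$, let $M_0$ be real and invertible, and put $F(z)=e^{zH_3}M_0e^{zH_1}$. If $F(0)$ and $F(1)$ have defect at most $\delta$, then
\[
\|F(1)-F(0)\|\le8\delta\bigl(e+\ln(1+h)\bigr).
\]
\end{lemma}

\begin{proof}
Let $s\ge1$ satisfy $s-1/s=\delta$. The matrix $F(x+iy)=e^{iyH_3}F(x)e^{iyH_1}$ has the same singular values as $F(x)$. So $F$ and $F^{-1}$ are bounded on the strip $0\le\operatorname{Re}z\le1$ and have norm at most $s$ on its boundary. By the three-lines theorem they have norm at most $s$ on the whole strip.

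Fix $x\in(0,1)$ and put $\varrho=\min\{x,1-x\}$. Let $U$ be the orthogonal polar factor of $F(x)$. For a complex unit vector $v$, consider
\[
\varphi(z)=s-v^*U^\top F(z)v .
\]
Its real part is nonnegative on the disc $|z-x|\le\varrho$, and $0\le\varphi(x)\le s-1/s=\delta$. By the mean value property,
\[
|\varphi'(x)|=\Bigl|\frac1{\pi\varrho}\int_0^{2\pi}\operatorname{Re}\varphi(x+\varrho e^{it})\,e^{-it}\,dt\Bigr|
\le\frac{2\varphi(x)}{\varrho}\le\frac{2\delta}{\varrho}.
\]
The norm of a matrix is at most twice its numerical radius, so
\begin{equation}\label{eq:derivative}
\|F'(x)\|\le\frac{4\delta}{\min\{x,1-x\}}.
\end{equation}

Near the endpoints we use the identity $F'(x)=e^{(x-a)H_3}F'(a)e^{(x-a)H_1}$ with $a=1/(2+2h)$. For $0\le x\le a$, it gives $\|F'(x)\|\le e^{2ah}\cdot4\delta/a\le4e\delta/a$. Together with \eqref{eq:derivative},
\[
\int_0^{1/2}\|F'(x)\|\,dx\le4e\delta+\int_a^{1/2}\frac{4\delta}{x}\,dx=4\delta\bigl(e+\ln(1+h)\bigr).
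\]
The interval $[1/2,1]$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Since $M_0=\mathcal P(R_3)C_2\mathcal P(R_1)$, we have $M=G_3M_0G_1$ with
\[
G_3=R_3\,\mathcal P(R_3^{-1})\in\mathcal C_3,\qquad G_1=\mathcal P(R_1^{-1})\,R_1\in\mathcal C_1 .
\]
Both $G_i$ and $G_i^{-1}$ have norm at most $\kappa(R_i)=\kappa(B_i)\le K$. Take blockwise polar decompositions $G_3=O_3e^{H_3}$ and $G_1=e^{H_1}O_1$. Then $O_i\in\mathcal C_i$ is orthogonal, $H_i$ is symmetric, and $\|H_i\|\le\ln K$.

In Lemma~\ref{lem:path} we now have $F(0)=M_0$ and $F(1)=O_3^\top MO_1^\top$. Both have defect at most $\odef(A)$. The lemma and \eqref{eq:diagonal} give
\[
\|M-O_3O_2O_1\|=\|F(1)-O_2\|\le\bigl(1+8e+8\ln(1+\ln K)\bigr)\odef(A),
\]
and $1+8e<23$.
\end{proof}

\section{Commuting Nearly Symmetric Matrices}\label{sec:commuting}

Commuting symmetric matrices have a basis of common eigenvectors, and each such vector turns identities between the matrices into identities between numbers. We will build commuting, nearly symmetric matrices whose identities encode a parity system with no approximate solution. The system comes from the following standard lemma, proved in Appendix~\ref{app:parity}.

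Write $|g|$ for the Hamming weight of a binary vector. Let $\varepsilon_1,\dots,\varepsilon_n$ be the standard basis of $\mathbb F_2^n$, and let $\varepsilon_0=0$.

\begin{lemma}\label{lem:parity}
For every $n\ge1$ there are indices $j_1,\dots,j_{24n}\in\{1,\dots,n\}$ and signs $\beta_1,\dots,\beta_{8n}$ with the following properties.
\begin{enumerate}
\item[(a)] Every $\sigma\in\{\pm1\}^n$ violates at least $2n$ of the equations
\begin{equation}\label{eq:system}
\sigma_{j_{3\mu-2}}\,\sigma_{j_{3\mu-1}}\,\sigma_{j_{3\mu}}=\beta_\mu,\qquad \mu=1,\dots,8n .
\end{equation}
\item[(b)] Define $\partial z=\sum_\mu z_\mu(\varepsilon_{j_{3\mu-2}}+\varepsilon_{j_{3\mu-1}}+\varepsilon_{j_{3\mu}})$ for $z\in\mathbb F_2^{8n}$. If $|z|\le10^{-12}n$, then $|z|\le3|\partial z|$.
\end{enumerate}
\end{lemma}

For the rest of this section, fix an integer $d\ge55$ and put
\begin{equation}\label{eq:parameters}
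n=12\cdot10^{12}\,d,\qquad r=24n,\qquad L=\sum_{\substack{1\le l\le d\\ l\text{ odd}}}\frac1l .
\end{equation}
Then $2\le\frac12\ln(d+1)\le L\le d$. Fix a system as in Lemma~\ref{lem:parity}. Part (b) of the lemma applies to all $z$ with $|z|\le12d$.

\subsection{Contractions from a Parity System}
Let $\Gamma_k=\{g\in\mathbb F_2^n:|g|\le k\}$. Define $\psi:\mathbb F_2^n\to\{0,\pm1\}$ by
\[
\psi(\partial z)=\prod_{\mu:\,z_\mu=1}\beta_\mu\qquad\text{for }|z|\le6d,
\]
and by $\psi=0$ elsewhere. This is unambiguous. Indeed, if $\partial z=\partial z'$ and $|z|,|z'|\le6d$, then Lemma~\ref{lem:parity}(b) gives $z+z'=0$. The next lemma is the construction of \cite{Grigoriev,Schoenebeck}.

\begin{lemma}\label{lem:vectors}
There are vectors $\xi_g$, $g\in\Gamma_d$, with $\langle\xi_g,\xi_h\rangle=\psi(g+h)$. Up to sign, each of them belongs to one fixed orthonormal system.
\end{lemma}

\begin{proof}
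Let $g,g',g''\in\Gamma_d$. Suppose that $g+g'=\partial z$ and $g'+g''=\partial z'$, with $|z|,|z'|\le6d$. Then $|z+z'|\le12d$ and $|\partial(z+z')|=|g+g''|\le2d$. Lemma~\ref{lem:parity}(b) gives $|z+z'|\le6d$, and hence
\[
\psi(g+g'')=\psi(g+g')\,\psi(g'+g'').
\]
As $\psi(0)=1$, the condition $\psi(g+h)\ne0$ is an equivalence relation on $\Gamma_d$. Choose one representative in each class, and assign orthonormal vectors $u_{\bar g}$ to the representatives. Set $\xi_g=\psi(g+\bar g)\,u_{\bar g}$, where $\bar g$ represents the class of $g$. The displayed identity gives the required inner products.
\end{proof}

For $0\le k\le d$, let $\mathcal E_k$ be a copy of $\operatorname{span}\{\xi_g:g\in\Gamma_k\}$, and write $\xi_{k,g}$ for the copy of $\xi_g$ in it. On the orthogonal direct sum $\mathcal E=\mathcal E_0\oplus\dots\oplus\mathcal E_d$ define, for $j=0,\dots,n$,
\[
T_j\xi_{k,g}=\xi_{k+1,\,g+\varepsilon_j}\quad(k<d),\qquad T_j\xi_{d,g}=0 .
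\]
The first rule preserves inner products, so it extends to a linear isometry of $\mathcal E_k$ into $\mathcal E_{k+1}$. Thus the $T_j$ are commuting contractions with $T_j^{d+1}=0$. They satisfy
\begin{equation}\label{eq:relations}
T_j^2=T_0^2,\qquad T_{j_{3\mu-2}}T_{j_{3\mu-1}}T_{j_{3\mu}}=\beta_\mu T_0^3 .
\end{equation}
The first identity is immediate. For the second, apply the triple product and $T_0^3$ to $\xi_{k,g}$. If $k+3>d$, both images vanish. Otherwise they are unit vectors with inner product $\beta_\mu$.

\subsection{Passing to Nearly Symmetric Matrices}\label{subsec:symmetric}
The contractions $T_j$ are far from symmetric. We correct this with an odd polynomial that maps the unit disc into a thin strip around the real axis. Fix $p\ge4^n$ and note that $\dim\mathcal E\le(d+1)2^n\le p$. Identify $\mathcal E$ isometrically with a coordinate subspace of $\R^p$, and put
\[
f(z)=\frac1L\sum_{\substack{1\le l\le d\\ l\text{ odd}}}\frac{z^l}{l},\qquad X_j=f(T_j)\oplus0\in\R^{p\times p}.
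\]

\begin{lemma}\label{lem:X}
For all $j$ and $\mu$,
\[
\|X_j\|\le1,\qquad \|X_0\|\ge\frac34,\qquad \|X_j-X_j^\top\|\le\frac{\pi}{2L},\qquad
X_{j_{3\mu-2}}X_{j_{3\mu-1}}X_{j_{3\mu}}=\beta_\mu X_0^3 .
\]
\end{lemma}

\begin{proof}
The coefficients of $f$ are nonnegative and sum to $1$, so $\|X_j\|\le1$.

The unit vector $w=(d+1)^{-1/2}\sum_k\xi_{k,0}$ satisfies $\langle T_0^lw,w\rangle=1-l/(d+1)$. There are at most $(d+1)/2$ odd integers in $[1,d]$. Hence $\langle X_0w,w\rangle\ge1-1/(2L)\ge3/4$.

For the third claim we complexify and use the dilation theorem of Sz.-Nagy \cite[Theorem~1.1]{Paulsen}: for a contraction $T$ there is a unitary $U$ on a larger Hilbert space such that $T^l$ is the compression of $U^l$ for every $l\ge0$. For $0<t<1$, it follows that $\artanh(tT_j)$ is a compression of the normal operator $\artanh(tU)$. Since $|\operatorname{Im}\artanh z|\le\pi/4$ in the unit disc, the skew-Hermitian part of $\artanh(tT_j)$ has norm at most $\pi/4$. By nilpotency, $\artanh(tT_j)=Lf(tT_j)$. Letting $t\to1$ proves the claim.

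Finally, write $f(z)=z\,f_1(z^2)$. By \eqref{eq:relations}, $f(T_j)=T_jf_1(T_0^2)$. The triple product on $\mathcal E$ is therefore $\beta_\mu T_0^3f_1(T_0^2)^3=\beta_\mu f(T_0)^3$.
\end{proof}

We next show that these matrices have no approximate common eigenvector on which $X_0$ nearly attains its norm. For a unit vector $v\in\R^p$, put $\rho_j(v)=\|(I-vv^\top)X_jv\|$. The embedding in Section~\ref{sec:lower} will control most of these residuals only on average. This is why we need a constant fraction of the equations \eqref{eq:system} to fail.

\begin{lemma}\label{lem:rigid}
No unit vector $v\in\R^p$ satisfies all three inequalities
\[
\|X_0v\|\ge\|X_0\|-\frac1{100},\qquad \rho_0(v)\le\frac1{100},\qquad
\Bigl(\frac1r\sum_{i=1}^r\rho_{j_i}(v)^2\Bigr)^{1/2}\le\frac1{100}.
\]
\end{lemma}

\begin{proof}
Suppose that $v$ does. Put $x_j=v^\top X_jv\in[-1,1]$, so that $\rho_j=\|X_jv-x_jv\|$. Changing the sign of every $X_j$ preserves the hypotheses and the conclusions of Lemma~\ref{lem:X}. We may therefore assume $x_0\ge0$. Then $x_0\ge\|X_0v\|-\rho_0\ge0.73$, and so
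\[
\|X_0v-v\|\le0.28,\qquad \|X_0^3v-v\|\le0.84 .
\]

Choose signs $\sigma_j$ with $\sigma_jx_j\ge0$. Consider an equation $\sigma_a\sigma_b\sigma_c=\beta_\mu$ of \eqref{eq:system} that these signs violate. Then $\beta_\mu x_ax_bx_c\le0$. Replacing the three matrices by scalars one at a time gives
\[
\|X_aX_bX_cv-x_ax_bx_cv\|\le\rho_a+\rho_b+\rho_c .
\]
Since $\beta_\mu X_aX_bX_c=X_0^3$, we obtain
\[
1\le\|v-\beta_\mu x_ax_bx_cv\|\le0.84+\rho_a+\rho_b+\rho_c .
\]
At least $2n$ equations are violated, so
\[
\frac1r\sum_{i=1}^r\rho_{j_i}\ge\frac{2n\cdot0.16}{24n}>\frac1{100}.
\]
The arithmetic mean is at most the quadratic mean, and we have a contradiction.
\end{proof}

\subsection{Simultaneous Diagonalization}
The matrices $X_j$ are nilpotent, and we need diagonalizable ones. The zero block in their definition provides the room for this. The proof below uses the standard degeneration of a block triangular family to its block diagonal, with bounds on the similarities involved.

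\begin{lemma}\label{lem:diagonalize}
There are a real invertible matrix $S$ and real diagonal matrices $\Lambda_0,\dots,\Lambda_n$ such that the matrices $Y_j=S\Lambda_jS^{-1}$ satisfy
\[
\|Y_j-X_j\|\le2^{-n},\qquad\text{and}\qquad \|S\|,\ \|S^{-1}\|\le2^{n^3}.
\]
In particular, $\|Y_j\|\le2$ and $\|Y_j-Y_j^\top\|\le2/L$.
\end{lemma}

\begin{proof}
We work in dimension $(d+1)2^n$. For larger $p$, extend $S$ by an identity block and each $\Lambda_j$ by zeros.

Let $\mathcal F=\R^{d+1}\otimes\R^{\mathbb F_2^n}$, with orthonormal basis $e_k\otimes e_g$. We call $k\in\{0,\dots,d\}$ the level. Let $J$ be the shift $e_k\mapsto e_{k+1}$, with $Je_d=0$, and let $\Sigma_j$ be the translation $e_g\mapsto e_{g+\varepsilon_j}$. Since $\Sigma_j^2=I$ and $f$ is odd,
\[
\widehat X_j:=f(J\otimes\Sigma_j)=f(J)\otimes\Sigma_j .
\]
These matrices are contractions, and they strictly increase the level.

\emph{Step 1: a block triangular form.}
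The subspace $\mathcal F'=\operatorname{span}\{e_k\otimes e_g:g\in\Gamma_k\}$ is invariant under every $J\otimes\Sigma_j$. Define $\Phi:\mathcal F'\to\mathcal E$ by $\Phi(e_k\otimes e_g)=\xi_{k,g}$. This map is onto, preserves levels, and satisfies $\Phi\widehat X_j=f(T_j)\Phi$ on $\mathcal F'$. In particular, $\ker\Phi$ is invariant under $\widehat X_j$.

Let $\mathcal K_k$ and $\mathcal H_k$ be the parts of $\ker\Phi$ and of $(\mathcal F')^\perp$ at level $k$. Let $\mathcal M$ be the orthogonal complement of $\ker\Phi$ in $\mathcal F'$. By Lemma~\ref{lem:vectors}, $\Phi\Phi^\top$ is diagonal in an orthonormal basis of $\mathcal E$, with entries between $1$ and $2^n$. Hence the bijection
\[
Z_0=\Phi|_{\mathcal M}\oplus I:\ \mathcal M\oplus\mathcal M^\perp\longrightarrow\mathcal E\oplus\mathcal M^\perp
\]
satisfies $\|Z_0\|\le2^n$ and $\|Z_0^{-1}\|\le1$. Order the summands of its target as
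\[
\mathcal H_0,\dots,\mathcal H_d,\ \mathcal E,\ \mathcal K_0,\dots,\mathcal K_d .
\]
Since $\mathcal F'$ and $\ker\Phi$ are invariant and levels strictly increase, $Z_0\widehat X_jZ_0^{-1}$ is block lower triangular. Its diagonal block on $\mathcal E$ is $f(T_j)$, and its other diagonal blocks vanish. Its norm is at most $2^n$.

\emph{Step 2: scaling away the off-diagonal blocks.}
Number the summands by $a=0,\dots,2d+2$ and put $\tau=2^{-3n}$. Let $Z$ be $Z_0$ followed by multiplication of summand $a$ by $\tau^a$. The scaling multiplies the $l$-th block subdiagonal by $\tau^l$, and each block subdiagonal had norm at most $2^n$. Therefore
\[
\|Z\widehat X_jZ^{-1}-X_j\|\le2^n\sum_{l\ge1}\tau^l\le2^{1-2n},\qquad
\|Z^{\pm1}\|\le2^{3n(2d+2)}\le2^{n^2}.
\]

\emph{Step 3: separating the eigenvalues.}
Put $\theta=2^{-3n^2}$ and $V=f(J)+\theta\diag(0,1,\dots,d)$. Define
\[
Y_j=Z(V\otimes\Sigma_j)Z^{-1}.
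\]
Then $\|Y_j-X_j\|\le2^{1-2n}+2^{2n^2}\theta d\le2^{-n}$.

The matrix $V$ is lower triangular. Its eigenvalues are real and at least $\theta$ apart, and its off-diagonal entries are at most $1$ in absolute value. Let $R$ be the unit lower triangular matrix of its eigenvectors. In the forward substitution for an eigenvector, each new entry multiplies the $\ell_1$ norm by at most $1+1/\theta$. So the columns of $R$ have $\ell_1$ norm at most $(2/\theta)^d$. The rows of $R^{-1}$ are left eigenvectors with diagonal entry $1$, and they obey the same bound. Thus $\|R^{\pm1}\|\le(d+1)(2/\theta)^d$.

The $\Sigma_j$ are commuting symmetric matrices, so one orthogonal matrix $W$ diagonalizes all of them. Then $S=Z(R\otimes W)$ diagonalizes every $Y_j$, and
\[
\|S^{\pm1}\|\le2^{n^2}(d+1)\,2^{d(3n^2+1)}\le2^{n^3}.
\]
The last assertion of the lemma follows from Lemma~\ref{lem:X} and $L\le n$.
\end{proof}

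\begin{corollary}\label{cor:commuting}
For every $d\ge55$, with $n$ as in \eqref{eq:parameters}, there are real matrices $Y_0,\dots,Y_n$, simultaneously diagonalizable over $\R$, such that
\[
\|Y_j\|\le2,\qquad \|Y_j-Y_j^\top\|\le\frac4{\ln(d+1)},
\]
and $\max_j\|Y_j-Y_j'\|>1/300$ for all commuting real symmetric $Y_0',\dots,Y_n'$.
\end{corollary}

\begin{proof}
Take the matrices of Lemma~\ref{lem:diagonalize}. If the last claim failed, we would have $\|X_j-Y_j'\|\le1/200$ for all $j$. A common unit eigenvector $v$ of the $Y_j'$ with $\|Y_0'v\|=\|Y_0'\|$ would then contradict Lemma~\ref{lem:rigid}.
\end{proof}

\section{A Matching Example for the Perfect Shuffle}\label{sec:lower}

We now consider the three-factor decomposition studied in \cite[Appendix~A]{AR}. Let $N=pq$, and let $P$ be the perfect shuffle, defined by $P(x\otimes y)=y\otimes x$ for $x\in\R^q$ and $y\in\R^p$. The class $\mathcal A_3$ consists of the products
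\begin{equation}\label{eq:shuffle}
\diag(W_1,\dots,W_q)\;P^\top\diag(U_1,\dots,U_p)\,P\;\diag(V_1,\dots,V_q),
\end{equation}
where $W_i,V_j$ have order $p$ and $U_a$ has order $q$. Partitioned into $p\times p$ blocks, this product has $(i,j)$ block
\begin{equation}\label{eq:blocks}
W_iD_{ij}V_j,\qquad D_{ij}=\diag\bigl((U_1)_{ij},\dots,(U_p)_{ij}\bigr).
\end{equation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $p,q\ge2$, $K\ge1$ and $0<\delta\le1$, there is a product $A$ of the form \eqref{eq:shuffle} such that its middle factor is orthogonal, its outer factors have condition number at most $K$, $\odef(A)\le\delta$, and
\[
\dist(A,\Aorth3)\ge c\,\min\bigl\{1,\ \delta\,\ell(K),\ \delta\,\ell(p),\ \delta(1+\ln q)\bigr\}.
\]
\end{theorem}

The theorem follows from the next proposition by a choice of parameters. An approximating matrix has its own blocks $W_i$ and $V_j$, so its blocks \eqref{eq:blocks} need not commute. We deal with this by placing each $Y_j$ next to an approximate identity block, which constrains the $W_i$ and $V_j$.

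\begin{proposition}\label{prop:embedding}
Let $d\ge55$, and let $n,r,L$ be as in \eqref{eq:parameters}. Let $p\ge4^n$, $q\ge2r+4$ and $0<\eta\le10^{-4}$. Then there is a product $A$ of the form \eqref{eq:shuffle}, with an orthogonal middle factor and outer factors of condition number at most $4^{n^3}$, such that
\[
\odef(A)\le\frac{3\eta}{L},\qquad \dist(A,\Aorth3)\ge\frac{\eta}{500}.
\]
\end{proposition}

\begin{proof}
\emph{Construction.}
Stack the $2\times2$ matrices
\[
\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \frac12I_2,\qquad
\underbrace{\frac1{2\sqrt r}I_2,\ \dots,\ \frac1{2\sqrt r}I_2}_{r\text{ copies}}
\]
on top of $q-2r-4$ zero rows. The two resulting columns are orthonormal. Complete them to a matrix $\Theta\in\mathrm O(q)$. Put $j_0=0$, take $Y_j=S\Lambda_jS^{-1}$ from Lemma~\ref{lem:diagonalize}, and define
\[
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad G_i=\eta\,\Omega\otimes Y_{j_i}\quad(0\le i\le r),
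\]
\begin{equation}\label{eq:A}
A=\diag\bigl(I_{2p},\,e^{G_0},\,e^{G_1},\dots,e^{G_r},\,I_{(q-2r-4)p}\bigr)\,(\Theta\otimes I_p).
\end{equation}

Let $A_0$ be the same expression with $\Lambda_j$ in place of $Y_j$. Then
\[
A=(I_q\otimes S)\,A_0\,(I_q\otimes S^{-1}).
\]
The matrix $A_0$ is orthogonal, because $\Omega\otimes\Lambda_j$ is skew-symmetric. All of its $p\times p$ blocks are diagonal. Hence $PA_0P^\top$ is block diagonal with orthogonal blocks of order $q$. So $A$ has the form \eqref{eq:shuffle}, and its outer factors have condition number $\kappa(S)\le4^{n^3}$.

\emph{The defect.}
We have $G_i+G_i^\top=\eta\,\Omega\otimes(Y_{j_i}-Y_{j_i}^\top)$, which has norm at most $2\eta/L$. Every real matrix $G$ satisfies $\|e^{\pm G}\|\le e^{\|G+G^\top\|/2}$, as one sees by differentiating $\|e^{tG}x\|^2$. The singular values of $A$ therefore lie in $[e^{-\eta/L},e^{\eta/L}]$, and
\[
\odef(A)\le2\sinh(\eta/L)\le3\eta/L .
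\]

\emph{Linearization.}
Let $\widetilde A$ be \eqref{eq:A} with each $e^{G_i}$ replaced by $I+\eta\,\Omega\otimes X_{j_i}$. Since $\|G_i\|\le2\eta\le1$,
\[
\|A-\widetilde A\|\le4\eta^2+2^{-n}\eta\le\frac{\eta}{2000}.
\]
Suppose that some $Q\in\Aorth3$ satisfies $\|A-Q\|\le\eta/500$. With $\alpha=1/200$, we then have
\begin{equation}\label{eq:close}
\|2\widetilde A-2Q\|\le\alpha\eta .
\end{equation}
The first $2r+4$ block rows form $r+2$ consecutive pairs. Keep the first row of each pair, and relabel these rows $*,0,1,\dots,r$. In the first two block columns, the corresponding blocks of $2\widetilde A$ are
\begin{equation}\label{eq:rows}
\text{row }*:\ (I,\ I),\qquad \text{row }0:\ (I,\ \eta X_0),\qquad
\text{row }i\ge1:\ r^{-1/2}(I,\ \eta X_{j_i}).
\end{equation}

\emph{An approximate common eigenvector.}
By \eqref{eq:blocks}, the matching blocks of $Q$ are $Q_{ij}=W_iD_{ij}V_j$ for $j=1,2$, with $W_i,V_j$ orthogonal and $D_{ij}$ diagonal. Choose a position $a$ at which the diagonal of $D_{02}$ is largest in absolute value. Put
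\[
u=V_1^\top e_a,\qquad v=V_2^\top e_a,\qquad w_i=W_ie_a,\qquad \Pi_i=I-w_iw_i^\top .
\]
By the choice of $a$, we have $\|Q_{02}v\|=\|Q_{02}\|$. Using \eqref{eq:close} twice in this block gives
\begin{equation}\label{eq:large}
\|X_0v\|\ge\|X_0\|-2\alpha .
\end{equation}

For every row $i$, both $Q_{i1}u$ and $Q_{i2}v$ are multiples of $w_i$, so $\Pi_i$ annihilates them. Apply \eqref{eq:close} to $u$ in the first block column and to $v$ in the second, and then project row $i$ by $\Pi_i$. In view of \eqref{eq:rows},
\begin{gather*}
\|\Pi_*u\|\le\alpha\eta,\qquad \|\Pi_*v\|\le\alpha\eta,\qquad
\|\Pi_0u\|\le\alpha\eta,\qquad \|\Pi_0X_0v\|\le\alpha,\\
\Bigl(\frac1r\sum_{i=1}^r\|\Pi_iu\|^2\Bigr)^{1/2}\le\alpha\eta,\qquad
\Bigl(\frac1r\sum_{i=1}^r\|\Pi_iX_{j_i}v\|^2\Bigr)^{1/2}\le\alpha .
\end{gather*}
For unit vectors $x,y$ one has $\|xx^\top-yy^\top\|=\|(I-yy^\top)x\|$. Passing from $v$ to $w_*$, then to $u$, and then to $w_i$, we find
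\[
\|(I-vv^\top)-\Pi_i\|\le2\alpha\eta+\|\Pi_iu\|\qquad(0\le i\le r).
\]
Since $\|X_{j_i}v\|\le1$, it follows that
\[
\rho_{j_i}(v)\le\|\Pi_iX_{j_i}v\|+\|\Pi_iu\|+2\alpha\eta .
\]
Hence $\rho_0(v)\le\alpha+3\alpha\eta\le2\alpha$. By Minkowski's inequality, the same bound holds for the quadratic mean of $\rho_{j_1}(v),\dots,\rho_{j_r}(v)$. As $2\alpha=1/100$, these two bounds and \eqref{eq:large} contradict Lemma~\ref{lem:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\nu=\min\{q,\,1+\ln p,\,1+\ln K\}\ge1$. We have to reach the distance $c\min\{1,\delta(1+\ln\nu)\}$. Let $d\ge0$ be the largest integer for which $n=12\cdot10^{12}d$ satisfies $52n^3\le\nu$. There is an absolute constant $\nu_0$ such that $\nu\ge\nu_0$ implies $d\ge55$ and $d+1\ge\nu^{1/4}$.

Suppose that $\nu\ge\nu_0$. Then $q\ge48n+4=2r+4$, $p\ge4^n$ and $K\ge4^{n^3}$. Moreover, $L\ge\frac18\ln\nu\ge\frac1{16}(1+\ln\nu)$. Proposition~\ref{prop:embedding} with $\eta=\min\{10^{-4},\delta L/3\}$ gives the required matrix.

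Suppose that $\nu<\nu_0$. Take $A=sI$ with $s\ge1$ and $s-1/s=\delta$, and place the scalar in an outer factor. All factors have condition number $1$, and the distance is $s-1\ge\delta/2$. This suffices once $c\le1/(2+2\ln\nu_0)$.
\end{proof}

We can now combine the two theorems. Let $\omega(\delta,K)$ be the supremum of $\dist(A,\Aorth3)$ over all dimensions, block sizes and permutations, and over all $A\in\mathcal A_3$ that have defect at most $\delta$ and three factors of condition number at most $K$.

\begin{corollary}\label{cor:sharp}
Let $c$ be the constant of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] For $0<\delta\le1$ and $K\ge1$,
\[
c\,\min\{1,\delta\,\ell(K)\}\le\omega(\delta,K)\le23\,\min\{1,\delta\,\ell(K)\}.
\]
\item[(b)] For every $N=p^2$ with $p\ge2$, the class \eqref{eq:shuffle} with $q=p$ contains a matrix $A$ with factors of condition number at most $\sqrt N$ such that
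\[
\odef(A)\le\frac1{\ell(\sqrt N)},\qquad \dist(A,\Aorth3)\ge c .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bound in (a), take $p,q\ge\max\{2,K\}$ in Theorem~\ref{thm:lower}. The upper bound follows from Theorem~\ref{thm:upper}(c) and from $\dist(A,\Aorth3)\le\|A\|+1\le3$. For (b), take $K=p$ and $\delta=1/\ell(p)$ in Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
By \cite{AR}, $\Aorth3=\mathcal A_3\cap\mathrm O(N)$. The matrices in part (b) thus lie in $\mathcal A_3$ and approach $\mathrm O(N)$, but they stay away from the intersection of the two sets. By Theorem~\ref{thm:upper}(c), the order $1/\log\log N$ of their defect is optimal among products whose factors have condition number bounded by a fixed power of $N$.
\end{remark}

\section{Conclusion}
A nearly orthogonal product of three factors can be rounded to orthogonal blocks with no loss in the Frobenius norm. In the spectral norm, the worst-case error is of order $\min\{1,\delta\,\ell(K)\}$ for defect $\delta\le1$ and condition numbers at most $K$, and this order is attained for the perfect shuffle. We have not optimized the constants, and the example is of asymptotic interest only. Theorem~\ref{thm:upper} shows that any example with a large loss must have both a huge dimension and extremely ill-conditioned factors. One question remains open: if no bound is placed on the condition numbers, our results locate the worst ratio of distance to defect only between the orders $\log\log N$ and $\log N$, for square $N$.

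\appendix
\section{Existence of the Parity System}\label{app:parity}
This is the usual random construction; see, for example, \cite{Schoenebeck}.

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Choose $j_1,\dots,j_{24n}$ independently and uniformly. Fix $z$ of weight $t$, where $1\le t\le10^{-12}n$, and reveal the $3t$ indices of its equations one at a time. Call an index a repeat if its value has already appeared. Given the past, this has probability at most $3t/n$.

If there are $y$ repeats, then at least $3t-2y$ values occur exactly once, so $|\partial z|\ge3t-2y$. Thus $3|\partial z|<t$ requires $y>4t/3$, which has probability at most $2^{3t}(3t/n)^{4t/3}$. There are at most $(8en/t)^t$ vectors of weight $t$. So (b) fails with probability at most
\[
\sum_{1\le t\le10^{-12}n}\Bigl(64e\cdot3^{4/3}\,(t/n)^{1/3}\Bigr)^t\le\sum_{t\ge1}(0.08)^t<1 .
\]

Fix indices for which (b) holds, and choose the signs $\beta_\mu$ independently and uniformly. For a fixed $\sigma$, the number of violated equations is binomial with parameters $8n$ and $1/2$. By Hoeffding's inequality, it is below $2n$ with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some choice of signs satisfies (a).
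\end{proof}

\section{The Case of Two Factors}\label{app:two}

\begin{proposition}
For any permutation and block sizes, every invertible $A\in\mathcal A_2$ with $\odef(A)\le1$ satisfies $\dist(A,\Aorth2)\le4\odef(A)$.
\end{proposition}

\begin{proof}
As in Section~\ref{sec:upper}, write $AP_1^\top=C_2C_1$ with $C_i\in\mathcal C_i$. Let $s\ge1$ satisfy $s-1/s=\odef(A)$, and put $G=(C_1C_1^\top)^{-1}\in\mathcal C_1$. The bounds on the singular values of $A$ say that
\[
s^{-2}G\preceq C_2^\top C_2\preceq s^2G .
\]
The map $\mathcal P$ preserves the positive semidefinite order and fixes $C_2^\top C_2$. So the same inequalities hold with $G$ replaced by the positive definite matrix $H=\mathcal P(G)\in\mathcal C_1\cap\mathcal C_2$.

Now factor $C_2C_1=(C_2H^{-1/2})(H^{1/2}C_1)$. The first factor lies in $\mathcal C_2$ and has singular values in $[1/s,s]$. The second lies in $\mathcal C_1$ and therefore has singular values in $[s^{-2},s^2]$. Replacing both by their orthogonal polar factors changes the product by at most
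\[
(s-1)s^2+(s^2-1)=s^3-1 .
\]
Since $s\le(1+\sqrt5)/2$, this is at most $4(s-1/s)$.
\end{proof}

\end{document}
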